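# Conditional lower bounds for two inverse min-max network problems under weighted $l_1$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Zhang solved the inverse min-max spanning tree problem and the inverse maximum capacity path problem under weighted $l_1$ norm by $O(m)$ minimum cut computations in a graph with $n$ vertices and $m$ edges. We study how far this can be improved for integer data. We reduce negative triangle detection to the tree problem. Under the combinatorial Boolean matrix multiplication conjecture, no combinatorial algorithm then beats $\min\{m\sqrt n,n^2\}$ by a polynomial factor. Up to logarithmic factors, a randomized algorithm attains this bound for $m=O(n)$ and for $m\ge n^{3/2}$. For the path problem, time $m^{2-\varepsilon}$ times a polynomial in the bit length, even with unit costs, would decide satisfiability of arbitrary circuits with $k$ inputs and $r$ gates in time $2^{(1-\varepsilon/2)k}r^{O(1)}$. Unless such a satisfiability algorithm exists, the method of Yang and Zhang with almost linear time maximum flow has the optimal exponent in $m$.

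**Keywords** Inverse min-max network problem · Weighted $l_1$ norm · Minimum cut · Conditional lower bounds · Circuit satisfiability

## 1 Introduction

An inverse min-max network problem asks for the cheapest change of edge weights that makes a given solution optimal for a bottleneck objective. Yang and Zhang (1998) treated such problems without bounds on the changes. Yang and Zhang (2007) allowed bounds and weighted norms in the inverse min-max spanning tree problem and the inverse maximum capacity path problem, which we call the *tree problem* and the *path problem*. Under weighted $l_1$ norm they try at most $2m+1$ bottleneck values and compute a minimum cut for each. With the algorithms of Karger (2000) and Chen et al. (2025), this takes time $m^{2+o(1)}$ for polynomially bounded data. Later papers study further distances and variants, see for example (Liu and Yao, 2008; Deaconu and Tayyebi, 2020; Dong et al., 2026). We know of no superlinear lower bound for either problem.

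The closest lower bounds concern dynamic maximum flow. Dahlgaard (2016) derived a quadratic bound on the total update time from satisfiability of CNF formulas. Saranurak and Wang (2026), building on Abboud et al. (2019), derived one for combinatorial algorithms on dense graphs from 4-clique detection. These reductions read a flow value after each round of updates and use two fixed terminals. An inverse problem has only one optimal value, and the tree problem has no terminals.

The choice of hypotheses needs some care. Negative triangles can now be detected in truly subcubic time (Alman and Vassilevska Williams, 2026), and refutations of the exponential time hypothesis for formulas of bounded width have been reported (see MIT Hardness Group et al., 2026). We therefore state our lower bounds as explicit reductions and interpret them by the following hypotheses, each asserted for every $\varepsilon>0$.

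- *Circuit hypothesis.* Satisfiability of Boolean circuits with $k$ inputs and $r\ge k$ gates cannot be decided in time $2^{(1-\varepsilon)k}r^{O(1)}$.
- *Triangle hypothesis.* No combinatorial algorithm detects a triangle in an $N$-vertex graph in time $O(N^{3-\varepsilon})$. This is equivalent to the combinatorial Boolean matrix multiplication conjecture (Vassilevska Williams and Williams, 2018).
- *4-clique hypothesis.* No combinatorial algorithm detects a 4-clique in time $O(N^{4-\varepsilon})$.

As usual, "combinatorial" is an informal term that excludes fast matrix multiplication.

Our first contribution is a reduction from negative triangle detection to the tree problem. Under the triangle hypothesis it gives the lower bound $\min\{m\sqrt n,n^2\}^{1-o(1)}$ for combinatorial algorithms at every density. It also shows that an almost linear algorithm of any kind would detect negative triangles in almost quadratic time. Our second contribution is the lower bound $m^{2-o(1)}$ for the path problem under the circuit hypothesis. It holds with unit costs and no bounds, for all algorithms whose time depends polynomially on the bit length. With general costs we obtain, at every density, the bound $(mn)^{1-o(1)}$ in the same sense, and the bound $m^{2-o(1)}$ for combinatorial algorithms under the 4-clique hypothesis.

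Section 2 rewrites both problems as cut problems with a parameter and then treats the tree problem. Section 3 treats the path problem. Section 4 records what is left unsettled.

## 2 Inverse min-max spanning tree problem under weighted $l_1$ norm

We first develop tools for building instances of both problems. Then we give the reduction for the tree problem, and finally we examine its sharpness.

### 2.1 The inverse problems as cut problems with a parameter

Let $G=(V,E)$ be a simple connected undirected graph with weight vector $w$. In the tree problem, a given spanning tree $T^*$ must minimize $\max_{e\in T}w^*(e)$ over all spanning trees under the new weights $w^*$. In the path problem, a given $s$-$t$ path $P^*$ must maximize $\min_{e\in P}w^*(e)$ over all $s$-$t$ paths. Raising or lowering $w(e)$ costs $c^+(e)>0$ or $c^-(e)>0$ per unit, and may be limited by a bound $b^+(e)$ or $b^-(e)$. The total cost is to be minimized.

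All data are integers of absolute value at most $U$. We write $x_+=\max\{x,0\}$, and $\tilde O$ hides factors polynomial in $\log(mU)$. Except in Section 2.3, we take $c^+=c^-=c$ and impose no bounds, which is the same as imposing wide ones. Our reductions are deterministic and use only the optimal cost. They apply to randomized algorithms with a logarithmic number of repetitions.

**Lemma 1.** *The optimal cost of the tree problem is the minimum of*
$$\sum_{e\in T^*}c(e)(w(e)-p)_+ +\sum_{e\in K}c(e)(p-w(e))_+ \tag{1}$$
*over all real $p$ and all cuts $K$. The optimal cost of the path problem with weight vector $-w$ is given by the same expression, with $P^*$ in place of $T^*$ and with $K$ ranging over the $s$-$t$ cuts.*

**Proof:** This restates the analysis of Yang and Zhang (2007). The tree $T^*$ is optimal under $w^*$ exactly when there are $p$ and $K$ with $w^*\le p$ on $T^*$ and $w^*\ge p$ on $K$. This is sufficient because every spanning tree meets $K$. It is necessary because the edges lighter than the heaviest edge of an optimal tree do not connect $G$. For fixed $p$ and $K$, the cheapest $w^*$ is found edge by edge and costs (1). After a change of sign, the same argument applies to paths and $s$-$t$ cuts. □

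We describe instances of both problems by the vector $w$ in (1). Negative weights are harmless, since a constant can be added to all weights.

*Definition 1.* A *network with horizon $q$* is a multigraph with two distinguished vertices $s,t$ and a parameter $p\in\{0,\dots,q\}$. Each edge is either a *constant edge*, whose capacity is an integer $\kappa\ge0$, or a *ramp*, whose capacity is $\gamma(p-\tau)_+$ for integers $\gamma>0$ and $0\le\tau\le q$. The capacity of a cut $K$ is denoted by $\mathrm{cap}_p(K)$.

Given positive integers $\ell$ and $\theta$, we ask whether
$$\ell(q-p)+\mathrm{cap}_p(K)<\theta\quad\text{for some }p\in\{0,\dots,q\}\text{ and some }K. \tag{2}$$

A *twin* of a vertex $v$ is a new vertex joined to $v$ by a constant edge of capacity $\theta$. A cut satisfying (2) cannot separate the two. We may therefore move ends of edges from $v$ to its twins without changing the answer. We use this to remove parallel edges: $a$ twins of one end and $b$ twins of the other accommodate $ab$ of them.

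**Lemma 2.** *For a network $H$ without parallel edges, question (2) over all cuts reduces to the tree problem, and question (2) over the $s$-$t$ cuts reduces to the path problem. The reductions add $2$ vertices and $O(|V(H)|)$ edges, use a linear number of arithmetic operations, and produce numbers polynomial in the size and the data of (2).*

**Proof:** Add a twin $z'$ of $t$ and a twin $z$ of $z'$. Join $z'$ to all remaining vertices by constant edges of capacity 0. Add the edges $sz$ and $zt$, which form $P^*$. Let $T^*$ consist of $P^*$ and all edges at $z'$ except $z's$ and $z't$.

Let $m$ be the resulting number of edges and put $Z=mq+1$. Define the weights and costs as follows.

| edge | $w$ | $c$ |
|---|---|---|
| constant edge of capacity $\kappa$ | $-Z\kappa$ | $1$ |
| ramp $\gamma(p-\tau)_+$ | $\tau$ | $Z\gamma$ |
| $sz$ | $q$ | $Z\ell$ |
| $zt$ | $0$ | $Z\theta$ |

All weights are integers, so (1) is minimized at an integer $p$. A value $p>q$ is no better than $q$. A value $p\le-1$ costs at least $Z\theta$ because of $zt$.

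Let $0\le p\le q$. A cut separating two of $t,z,z'$ costs at least $Z\theta$. Any other cut corresponds to a cut $K$ of $H$. For it, (1) equals $Z(\ell(q-p)+\mathrm{cap}_p(K))$ plus $p$ times the number of constant edges cut. The last term lies in $[0,Z)$. Hence the optimal cost is below $Z\theta$ if and only if (2) holds. □

The instances can be padded. Further edges of weight $q$ outside the given solution do not affect the optimal cost, and in the $s$-$t$ case isolated vertices may be added to $H$.

We need one more device. For $f:\{0,\dots,q\}\to\mathbb Z$, put $f''(\tau)=f(\tau+1)-2f(\tau)+f(\tau-1)$. Then
$$f(p)=f(0)+(f(1)-f(0))\,p+\sum_{\tau=1}^{q-1}f''(\tau)(p-\tau)_+. \tag{3}$$
To *attach the load $f$* to a vertex $v$, we turn each term with a positive coefficient into an edge $vt$, and the negative of each term with a negative coefficient into an edge $vs$. Let $f^-(p)$ be the total capacity of the latter edges. The new edges contribute $f^-(p)+f(p)$ to an $s$-$t$ cut if $v$ lies on the side of $s$, and $f^-(p)$ otherwise. The sum of $f^-$ over all loads is called the *overhead* and is denoted by $\Psi$. It can be tabulated by prefix sums, with a number of operations linear in $q$ plus the number of edges.

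### 2.2 Reduction from negative triangle detection

Let $A,B$ be integer $R\times N$ matrices and let $C$ be an integer $N\times N$ matrix, where $R,N\ge2$ and indices start at 0. A triple $(i,j,k)$ is a *negative triangle* if
$$\Delta_{ijk}:=A_{ik}+B_{ij}+C_{jk}<0.$$
By moving $B_{i0}$ into $A_{ik}$ and $B_{0j}-B_{00}$ into $C_{jk}$, we may assume that row 0 and column 0 of $B$ vanish. Let $W\ge1$ bound the absolute values of the resulting entries.

The plan is to let the parameter choose $(j,k)$ and the cut choose $i$. Nonnegative capacities will store $B_{ij}$ only together with a large multiple of $-ij$. We cancel this term by loads that are affine in $p$ while $k$ stays fixed, and so need few edges.

Put $q=N^2$ and $p_{jk}=kN+j+1$. Take a cycle made of two paths
$$s=v_0,v_1,\dots,v_R=t,\qquad s=u_0,u_1,\dots,u_{N^2}=t.$$
Call the link $v_iv_{i+1}$ *row $i$*, and the link $u_{jN+k}u_{jN+k+1}$ *column $(j,k)$*. Thus the columns are ordered first by $j$, while the numbers $p_{jk}$ are ordered first by $k$. The capacities of the links will be fixed last. Let $K_{ijk}$ be the cut with source side $\{v_0,\dots,v_i\}\cup\{u_0,\dots,u_{jN+k}\}$.

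For $1\le i<R$ and $1\le j<N$, join $v_i$ to $u_{jN}$ by a chord of constant capacity
$$d_{ij}=4W-(B_{ij}-B_{i-1,j}-B_{i,j-1}+B_{i-1,j-1})\ge0.$$
Put $\rho_i=\sum_{i'\le i}\sum_{j'}d_{i'j'}$ and $\rho'_j=\sum_{j'\le j}\sum_{i'}d_{i'j'}$. The chord $(i',j')$ belongs to $K_{ijk}$ when exactly one of $i'\le i$ and $j'\le j$ holds. So the chords contribute
$$\rho_i+\rho'_j-2\sum_{i'\le i,\ j'\le j}d_{i'j'}=\rho_i+\rho'_j-8Wij+2B_{ij}. \tag{4}$$

For $0\le i<R$, define $a_i(0)=0$ and
$$a_i(p_{jk})=2A_{ik}+8Wij-\rho_i.$$
Attach the load $a_i-a_{i-1}$ to $v_i$ for $1\le i<R$. It is affine on each of the $N$ ranges of $p$ with fixed $k$, so it needs $O(N)$ edges. The loads contribute $\Psi(p)+a_i(p)-a_0(p)$ to $K_{ijk}$. By (4), at $p=p_{jk}$ the chords and loads together contribute
$$2\Delta_{ijk}+\beta_{jk},\qquad\text{where }\ \beta_{jk}=\rho'_j+\Psi(p_{jk})-a_0(p_{jk})-2C_{jk}. \tag{5}$$

Finally, let $L=1+2\max|\beta_{jk}|$. Each row is a ramp of capacity $Lp$. Column $(j,k)$ consists of a constant edge and a ramp, with total capacity
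$$(Lp_{jk}-\beta_{jk})+2L(p-p_{jk})_+=Lp+L|p-p_{jk}|-\beta_{jk}. \tag{6}$$
With $\ell=2L$ and $\theta=2Lq$, the inequality in (2) becomes $\mathrm{cap}_p(K)<2Lp$.

**Lemma 3.** *Some $p\in\{0,\dots,q\}$ and some cut $K$ satisfy $\mathrm{cap}_p(K)<2Lp$ if and only if there is a negative triangle.*

**Proof:** By (5) and (6),
$$\mathrm{cap}_p(K_{ijk})=2Lp+2\Delta_{ijk}\qquad\text{at }p=p_{jk}. \tag{7}$$
This proves the "if" part.

Conversely, suppose that $\mathrm{cap}_p(K)<2Lp$. Then $p\ge1$, so $p=p_{jk}$ for one pair $(j,k)$. At this value every row has capacity $Lp$, column $(j,k)$ has capacity at least $Lp-L/2$, and every other column has capacity at least $Lp+L/2$.

The cycle passes through all vertices, so $K$ contains at least two links. Any two links other than column $(j,k)$ have total capacity at least $2Lp$. Hence $K$ contains column $(j,k)$ and exactly one other link. That link is not a column, since the total would again be at least $2Lp$. So it is some row $i$, and $K=K_{ijk}$. Now (7) gives $\Delta_{ijk}<0$. □

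To remove parallel edges, use one twin for each column and $O(N)$ twins of $s$ and of $t$, the latter shared by all loads. From Lemmas 2 and 3 we obtain

**Lemma 4.** *Detecting a negative triangle in $A,B,C$ reduces, in $O(RN+N^2)$ operations, to one tree problem with $\Theta(R+N^2)$ vertices, $\Theta(RN+N^2)$ edges and $U=(RNW)^{O(1)}$.*

Now consider three $R\times R$ matrices, and let $1\le\alpha\le3/2$. Put $N=\lceil R^{1/(2\alpha-1)}\rceil$, so that $\sqrt R\le N\le R$. Cover the ranges of $j$ and of $k$ by groups of $N$ indices. Lemma 4 gives $O(R^2/N^2)$ instances with $n=\Theta(N^2)$ and $m=\Theta(RN)=\Theta(n^\alpha)$. If each is solved in time $O(mn^{1/2-\varepsilon})$ with $\varepsilon\le1/2$, the total time is $O(R^3/N^{2\varepsilon})$. For $\alpha>3/2$ we pad the instances for $\alpha=3/2$ with edges.

Triangle detection in a graph with adjacency matrix $D$ is the special case $A=B=-D$, $C_{jk}=2-D_{jk}$. We have proved the following result.

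**Theorem 1.** *Let $1\le\alpha\le2$ and $0<\varepsilon\le1/2$. Suppose that the tree problem with polynomially bounded data can be solved in time $O(\min\{m\sqrt n,n^2\}/n^\varepsilon)$ on graphs with $m=\Theta(n^\alpha)$. Then negative triangles in $R\times R$ matrices with polynomially bounded entries can be detected in time $O(R^{3-\varepsilon})$, and in time $O(R^{3-2\varepsilon})$ if $\alpha=1$. Under the triangle hypothesis, the supposed algorithm cannot be combinatorial.*

*Remark 1.* For unrestricted algorithms, time $O(m^\gamma)$ with $\gamma\ge1$ gives time $O(R^{2\gamma})$ for negative triangles. For comparison, the exponents reported by Essayag and Zabokritskiy (2026) for the min-plus product are about 2.993. Storing a matrix with the help of a large multiple of $ij$ is a familiar device, used for planar distances by Abboud and Dahlgaard (2016).

### 2.3 Sharpness of the bound

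We include an algorithm built from standard tools, in order to show that the exponent $3/2$ of $m$ and the exponent $2$ of $n$ cannot be raised. Here bounds and asymmetric costs are allowed. Put $\Lambda=mU^2+1$, which exceeds the cost of every feasible solution, and let
$$f_e(p)=c^+(e)(p-w(e))_+ +\Lambda(p-w(e)-b^+(e))_+,$$
$$f_0(p)=\sum_{e\in T^*}\big[c^-(e)(w(e)-p)_+ +\Lambda(w(e)-b^-(e)-p)_+\big].$$
As in Lemma 1, we must minimize $f_0(p)+\sum_{e\in K}f_e(p)$ over cuts $K$ and integers $p\in[-U,U]$. A minimum of at least $\Lambda$ means that the instance is infeasible.

**Lemma 5.** *For a given spanning tree $T$, this minimum over the cuts with at most two edges in $T$ can be found in time $\tilde O(\min\{m^{3/2},n^2\})$.*

**Proof:** Number the edges of $T$ by $1,\dots,n-1$ along a heavy path decomposition. The tree path between the ends of an edge $e$ is then a union $I_e$ of $O(\log n)$ intervals. Add an index 0 that lies in no $I_e$. The cuts in question correspond to pairs $i\ne j$, and $e$ is cut when $I_e$ contains exactly one of $i,j$. Let $F_{ij}(p)$ be the objective for this cut.

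Each ramp contributes an affine function of $p$ on $O(\log^2n)$ disjoint boxes of triples $(i,j,p)$. So a three-dimensional range tree, built in time $\tilde O(m)$, evaluates $F_{ij}(p)$ in time $\tilde O(1)$. As $F_{ij}$ is convex, binary search minimizes it in time $\tilde O(1)$. Trying all pairs takes time $\tilde O(n^2)$.

For the other bound we use blocks, in the manner of Overmars and Yap (1991). Say that $e$ *switches* between $i$ and $i+1$ if $I_e$ contains exactly one of them. There are $\tilde O(m)$ switches. Split the indices greedily into $\tilde O(\sqrt m)$ intervals, called blocks, with at most $\sqrt m$ switches inside each. Some tree edge switches between any two consecutive indices, so a block has at most $\sqrt m+1$ indices. We try all $O(n\sqrt m)$ pairs that lie within a block.

For two different blocks $X,Y$, split $X$ at the switches of those edges that also switch inside $Y$. Each edge causes $O(\log^2n)$ splits in total, so we get $\tilde O(m)$ pairs $(X',Y)$ with $X'$ a part of a block. No edge switches inside both $X'$ and $Y$. Hence on $X'\times Y$ we have $F_{ij}=F+\varphi_i+\psi_j$. Here $\varphi_i$ and $\psi_j$ sum $f_e$ over the cut edges switching inside $X'$ and $Y$ respectively, and $F$ does not depend on $i,j$.

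To compute $\min_i\varphi_i$, store its ramps in a segment tree over $X'$, using $\tilde O(\sqrt m)$ copies. The function at a node $v$ is the sum of its ramps plus the minimum of the functions at its children. Let $\pi(v)$ count its linear pieces, and let $\nu(v)$ count the ramps in its subtree. Between consecutive breakpoints of these ramps, both child functions are concave, so their minimum has no more pieces than the two together. Thus
$$\pi(v)\le\pi(v_1)+\pi(v_2)+2\nu(v)$$
for children $v_1,v_2$, while $\pi(v)\le1+\nu(v)$ at a leaf. Merging from the leaves therefore finds $\min_i\varphi_i$, with a minimizing index for each piece, in time $\tilde O(\sqrt m)$.

Do the same for $\min_j\psi_j$ and overlay the two lists of pieces. This yields $\tilde O(\sqrt m)$ pairs which include, for every $p$, a best pair of $X'\times Y$. We try all of them. □

Karger (2000) computes a minimum cut in time $\tilde O(m)$ with high probability. Within the same time one can find $O(\log n)$ spanning trees such that, with high probability, every cut within a factor 1.1 of a positive minimum has at most two edges in one of them (see Chekuri and Quanrud, 2017, Theorem 3.1). Like Chekuri and Quanrud, we reuse these trees while capacities grow.

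The minimum cut value $\lambda(p)$ under the capacities $f_e(p)$ is a nondecreasing integer bounded by $(mU)^{O(1)}$. By binary search, split the integers of $[-U,U]$ into $O(\log(mU))$ intervals, on each of which $\lambda$ is at most 1.1 times its value at the left end. Where $\lambda=0$, the right end is the best choice of $p$. In any other interval, every cut that is minimum somewhere is within a factor 1.1 of minimum at the left end. Applying Lemma 5 to the trees for each left end, we conclude

**Theorem 2.** *The tree problem with integer data and bound constraints can be solved, with high probability, by a randomized combinatorial algorithm in time $\tilde O(\min\{m^{3/2},n^2\})$. This matches the exponent in Theorem 1 for $\alpha=1$ and for $\alpha\ge3/2$.*

## 3 Inverse maximum capacity path problem under unit and weighted $l_1$ norms

For the path problem, a cut can carry out a whole computation. We first express a circuit as a selection problem. We then let the parameter run through all inputs, first with unit costs and then in dense graphs.

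### 3.1 Circuits as selection problems

Selection problems of the following kind are classical (see Picard, 1976), and the use of geometrically growing weights to simulate a circuit goes back to Goldschlager et al. (1982). The property we need is that the optimal value depends only on the output of the circuit, and not on its inner gates.

Let $\Gamma$ be a circuit with $h$ inputs, $\sigma$ gates, depth $d$ and output gate $o$. Inputs and gates are called nodes. Each gate $g$ applies an arbitrary Boolean function $\chi_g$ to two earlier nodes $g_1,g_2$. Define
$$W_g=1+4\sum_{g\to g'}W_{g'}, \tag{8}$$
where the sum runs over the wires leaving the node $g$. Then $W_g$ is the sum of $4^{\text{length}}$ over the directed paths starting at $g$. At most $2^l$ paths of length $l$ end at any node, so $\sum_gW_g\le(h+\sigma)8^{d+1}$.

We introduce the following *items*.

- Each node $g$ has two *tools* $x_{g,0}$ and $x_{g,1}$, each of value $-W_g$.
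- Each gate $g$ has four *projects*, one for each $(\xi,\eta)\in\{0,1\}^2$. This project has value $2W_g$ and *requires* $x_{g_1,\xi}$, $x_{g_2,\eta}$ and $x_{g,\chi_g(\xi,\eta)}$.
- A final project has value 1 and requires $x_{o,1}$.

A set of items is *closed* if it contains everything that its members require. For $a\in\{0,1\}^h$, an *$a$-selection* is a closed set containing $x_{i,a_i}$ for every input $i$. Let $Q$ be the sum of the absolute values of all items, and put
$$\Phi=\sum_{\text{gates }g}W_g-\sum_{\text{inputs }i}W_i.$$
Then $|\Phi|\le Q$ and $\log Q=O(d+\log(h+\sigma))$.

**Lemma 6.** *The largest value of an $a$-selection is $\Phi+\Gamma(a)$.*

**Proof:** Choose the tools and projects that describe the evaluation of $\Gamma$ on $a$, including the final project if $\Gamma(a)=1$. This gives the stated value.

Now take any $a$-selection. Let $n_g$ be the number of chosen tools of $g$, and let $\mu_g$ be the number of its four projects that are chosen. Put $e_g=1$ if $n_g=2$, and $e_g=0$ otherwise. An input $i$ contributes $-W_i(1+e_i)$. A gate contributes $W_g(2\mu_g-n_g)$, and
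$$2\mu_g-n_g\le1-e_g+4e_{g_1}+4e_{g_2}. \tag{9}$$
Indeed, if $n_g=0$ then $\mu_g=0$. Otherwise $n_g=1+e_g$ and $\mu_g\le(1+e_{g_1})(1+e_{g_2})\le1+2e_{g_1}+2e_{g_2}$.

By (8) and (9), the value without the final project is at most $\Phi-\sum_ge_g$. Suppose that the total value exceeds $\Phi$. Since values are integers, the final project is chosen, every $e_g$ is 0, and (9) is tight at every gate. In particular every gate has a chosen project. By induction along the circuit, the only chosen tool of each node is the one for its value on $a$. As $x_{o,1}$ is chosen, $\Gamma(a)=1$. □

### 3.2 Inverse maximum capacity path problem with unit costs

For every $a\in\{0,1\}^h$, add an item $y_a$ of value $2Q$ and an item $y'_a$ of value 0. Let $y_a$ require $y'_a$ and all the tools $x_{i,a_i}$. Let $M$ be the sum of all positive item values. Assign the numbers $M,2M,\dots,2^hM$ bijectively to the assignments $a$ and denote them by $p_a$. Put $q=2^hM$.

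We build a multigraph on the items and two vertices $s,t$. All costs are 1, so a cut edge of weight $\tau$ contributes $(p-\tau)_+$ to (1). Let $S$ denote the set of items on the side of $s$, and let $p\ge0$. There are three kinds of gadgets.

(a) For an item $z$ of value $v$, add an edge $sz$ of weight $-(v_+)$ and an edge $zt$ of weight $-((-v)_+)$. They contribute $p+v_+-v$ if $z\in S$, and $p+v_+$ otherwise.

(b) Whenever $z$ requires $z'$, add edges $sz'$, $z'z$ and $zt$ of weight 0. They contribute $3p$ if $z\in S$ and $z'\notin S$, and $p$ otherwise. This is the usual replacement of an arc by undirected edges (see Madry, 2011).

(c) For every $a$, add two edges $sy'_a$ of weight 0, an edge $y'_at$ of weight $-p_a$, and an edge $y_at$ of weight $p_a$.

Let $\ell$ be the total number of gadgets. The given path $P^*$ runs from $s$ to $t$ through new vertices. It has $\ell$ edges of weight $q$, one edge of weight $p_a$ for each $a$, and one more edge of weight $M$. For $p\le q$, a cut can cross $P^*$ at no cost.

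Gadget (c) and the term $(p_a-p)_+$ in the first sum of (1) add up to $p+p_a+D_a$, where
$$D_a=[y'_a\notin S]\,(p-p_a)_+ +[y'_a\in S]\,(p_a-p)_+ +[y_a\in S]\,(p-p_a)_+$$
and brackets denote indicators. Let $\nu(S)$ be the number of requirements violated by $S$, and put $\theta_0=\ell q+M+\sum_ap_a$. For given $S$ and $0\le p\le q$, the least value of (1) is therefore
$$\theta_0+(M-p)_+ +2p\,\nu(S)+\sum_aD_a-\mathrm{value}(S). \tag{10}$$

**Lemma 7.** *The minimum of (1) is less than $\theta_0-2Q-\Phi$ if and only if $\Gamma$ is satisfiable.*

**Proof:** Suppose that $\Gamma(a)=1$ and take $p=p_a$. Let $S$ consist of a best $a$-selection, the item $y_a$, and all $y'_b$ with $p_b\le p_a$. Then $p\ge M$, $\nu(S)=0$ and every $D_b$ vanishes. By Lemma 6, (10) equals $\theta_0-2Q-\Phi-1$.

Conversely, suppose that $p$ and $S$ give a cost below $\theta_0-2Q-\Phi$, and hence below $\theta_0$. We may assume $p\le q$, since no weight on $P^*$ exceeds $q$. Also $p\ge0$, for otherwise the first sum of (1) alone exceeds $\theta_0$. So (10) applies.

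We have $\mathrm{value}(S)\le M$ and $(M-p)_+ +2p\ge M$. Hence $\nu(S)=0$, that is, $S$ is closed. Consequently $y_a\in S$ implies $D_a=|p-p_a|$. Two such items would give $\sum_aD_a\ge M$, so $S$ contains at most one.

By (10), $\mathrm{value}(S)>2Q+\Phi\ge Q$. So $S$ contains exactly one $y_a$. The original items in $S$ form an $a$-selection of value greater than $\Phi$, and Lemma 6 gives $\Gamma(a)=1$. □

Subdivide every edge outside $P^*$ once, giving both halves its weight. This preserves the minimum $s$-$t$ cut value for every $p$. The graph becomes simple, with
$$m\le2n,\qquad m=\Theta(h2^h+\sigma),\qquad\log U=O(h+d+\log\sigma).$$

Now let $\Gamma_0$ be a circuit with $k$ inputs, $r\ge k$ gates and depth $d_0$. For $1\le h\le k$ define
$$\Gamma(a)=\bigvee_{b\in\{0,1\}^{k-h}}\Gamma_0(a,b). \tag{11}$$
This circuit has $\Theta(2^{k-h}r)$ gates and depth $d_0+O(k)$, and it is satisfiable exactly when $\Gamma_0$ is. For $h=\lceil k/2\rceil$, the instance has $m=\Theta(2^{k/2}r)$ and $\log U=O(k+d_0+\log r)=O(r)$. It is built in time $2^{k/2}r^{O(1)}$. If $d_0=O(k)$, then $U=m^{O(1)}$. This proves

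**Theorem 3.** *Let $0<\varepsilon\le1$. Suppose that the path problem with unit costs, no bounds and $m\le2n$ can be solved in time $\tilde O(m^{2-\varepsilon})$. Then satisfiability of circuits with $k$ inputs and $r\ge k$ gates can be decided in time $2^{(1-\varepsilon/2)k}r^{O(1)}$, and the circuit hypothesis fails. If the time bound is assumed only for polynomially bounded weights, the same satisfiability bound holds for circuits of depth $O(k)$.*

*Remark 2.* Williams (2013) showed that deciding satisfiability of polynomial size circuits deterministically in time $2^k/k^{\omega(1)}$ implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. A deterministic $\tilde O(m^{2-\varepsilon})$ algorithm for the path problem would therefore prove this separation. Abboud et al. (2016) obtained consequences of this type for edit distance, starting from branching programs. The first statement of Theorem 3 places no restriction on the circuit.

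### 3.3 Inverse maximum capacity path problem with general costs in dense graphs

The last construction uses new vertices for every assignment. With general costs, $O(N)$ vertices are enough to test $N^2$ values of the parameter.

**Lemma 8.** *Let $H$ be a network with horizon $q=N^2-1$ and minimum $s$-$t$ cut value $\lambda(p)$. Let integers $\lambda_0(0),\dots,\lambda_0(q)$ be given. The question whether $\lambda(p)<\lambda_0(p)$ for some $p$ reduces to (2) for $s$-$t$ cuts by adding $O(N)$ vertices and $O(N^2)$ edges, none parallel to another edge. The new numbers are polynomial in $N$ and $\max|\lambda_0|$.*

**Proof:** Add vertices $u_1,\dots,u_N$ and $v_1,\dots,v_N$, and all constant edges $u_iv_j$ with capacity $N$. Attach the load $(2i-2)N^2-2Np$ to $u_i$ and the load $2j-1-N^2+2p$ to $v_j$. Their overhead is affine in $p$.

If $X$ of the $u_i$ and $Y$ of the $v_j$ lie on the side of $s$, it is cheapest to take the first ones. Apart from the overhead, the new edges then contribute
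$$N^2X+N^2Y-2NXY+(X^2-X)N^2-2NpX+Y^2-N^2Y+2pY=(NX-Y-p)^2-p^2.$$
Every $p\in\{0,\dots,q\}$ equals $NX-Y$ for some $0\le X,Y\le N$, so the minimum is $-p^2$.

Multiply the new capacities by an integer $\Lambda>\max|\lambda_0''|$. For $1\le\tau<q$, add a ramp $(2\Lambda-\lambda_0''(\tau))(p-\tau)_+$ between $s$ and $t$. By (3), these ramps sum to $\Lambda p^2-\lambda_0(p)$ plus an affine function. The minimum $s$-$t$ cut value is now
$$\lambda(p)-\lambda_0(p)+\ell p+\kappa$$
with known integers $\ell$ and $\kappa$. Two more $s$-$t$ edges make them positive. Take $\theta=\ell q+\kappa$ in (2). Finally, $O(N)$ twins of $s$ and $t$ remove the new parallel edges. □

We apply the lemma twice. In both applications, a requirement is represented by the three edges of gadget (b), now with a constant capacity $M$. They contribute $3M$ if it is violated and $M$ otherwise. Let $J$ be the number of requirements.

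First take the items of Section 3.1, with $h$ even, $N=2^{h/2}$ and $M=2Q+1$. Let $a(p)$ be the vector of binary digits of $p$. Attach to each item the negative of its value as a constant load. Attach to each input tool $x_{i,\xi}$ the further load $-M[a_i(p)=\xi]$. Since $M>2Q$, the source side of a minimum cut is an $a(p)$-selection. By Lemma 6,
$$\lambda(p)=\lambda_0(p)-\Gamma(a(p)),\qquad\text{where }\lambda_0(p)=\Psi(p)+(J-h)M-\Phi.$$

To remove parallel edges, use $O(N)$ twins of $s$, of $t$ and of each input tool, and one twin for each of the remaining $O(h+\sigma)$ edges. Lemmas 8 and 2 then give a path problem with $O(hN+\sigma)$ vertices and $O(hN^2+\sigma)$ edges.

For $1\le\alpha\le2$, apply this to the circuit (11) with an even $h=\alpha k/(1+\alpha)+O(1)$. After padding, $n=\Theta(2^{k/(1+\alpha)}r)$ and $m=\Theta(n^\alpha)$. Thus $mn=2^kr^{O(1)}$ and $\log U=O(r)$, and the construction takes time at most $2^{2k/3}r^{O(1)}$.

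Second, let $F$ be a graph on $\{0,\dots,N-1\}$. As in Abboud et al. (2019) and Saranurak and Wang (2026), one cut computation will test whether a pair of vertices extends to a 4-clique. Put $M=N^2$, and take items $x_u,x'_u,z_u$ for every vertex $u$. Let $x_u$ and $x'_u$ require $z_v$ for every $v$ not adjacent to $u$, including $v=u$. Attach the load $-M[\lfloor p/N\rfloor=u]$ to $x_u$, the load $-M[p\bmod N=u]$ to $x'_u$, and the load $\deg_F(u)$ to $z_u$. Each load needs $O(N)$ edges. For every edge $uv$ of $F$, add a constant edge $z_uz_v$ of capacity 1.

Apart from the overhead, the unit edges and the degree loads contribute twice the number of edges of $F$ that have an end $u$ with $z_u$ on the source side. This quantity is less than $M$ and does not decrease when the source side grows. So at $p=uN+v$, the smallest closed set containing $x_u$ and $x'_v$ gives a minimum cut. Hence
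$$\lambda(p)=\Psi(p)+(J-2)M+2|E(F)|-2e_{uv},$$
where $e_{uv}$ counts the edges among the common neighbours of $u$ and $v$.

If $uv\in E(F)$, let $\lambda_0(p)$ be this expression without its last term. Otherwise let $\lambda_0(p)=0$. Then $\lambda(p)<\lambda_0(p)$ for some $p$ exactly when $F$ has a 4-clique. Merge parallel constant edges and use $O(N)$ twins of $s$ and $t$. Lemmas 8 and 2 give, in $O(N^2)$ operations, a path problem with $O(N)$ vertices, $O(N^2)$ edges and polynomially bounded data. It can be padded to $n=\Theta(N^{2/\alpha})$ and $m=\Theta(N^2)$. Together the two reductions yield

**Theorem 4.** *Let $1\le\alpha\le2$ and $0<\varepsilon\le1/3$. Consider the path problem under weighted $l_1$ norm on graphs with $m=\Theta(n^\alpha)$.*

(a) *An $\tilde O((mn)^{1-\varepsilon})$ algorithm decides satisfiability of circuits with $k$ inputs and $r\ge k$ gates in time $2^{(1-\varepsilon)k}r^{O(1)}$, contrary to the circuit hypothesis.*

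(b) *An $O(m^{2-\varepsilon})$ algorithm for polynomially bounded data detects 4-cliques in time $O(N^{4-2\varepsilon})$. Under the 4-clique hypothesis, it cannot be combinatorial.*

## 4 Concluding remarks

Yang and Zhang solved the two problems by the same method, but under the circuit hypothesis their complexities differ. The path problem has exponent exactly 2 in $m$, even with unit costs, while the tree problem has exponent at most $3/2$. Under the triangle hypothesis, $3/2$ is exact for combinatorial algorithms.

The results have three limits. For unrestricted algorithms, our bound on the exponent of the tree problem is half the exponent of negative triangle detection, which is less than $3/2$. The algorithm of Section 2.3 does not match Theorem 1 for $1<\alpha<3/2$. For unrestricted algorithms for the path problem on dense graphs, we leave a gap between $mn$ and $m^2$.
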